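\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\Ob}{\overline{\Omega}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title[Reflected optimal drift and non-obtuse polytopes]{Reflected optimal drift, the matrix Harnack inequality, and non-obtuse polytopes}
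\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In $\R^d$, the optimal drift of Li, Li, Tadmor and Tr\'elat aims at a barycenter whose Jacobian is a multiple of a covariance matrix. We determine the domains in which this structure survives reflection at the boundary. For a bounded Lipschitz domain, three properties are equivalent: the point aimed at is a monotone function of the position for every objective; this point lies in the closed domain for every objective; the domain is a convex polytope with no obtuse dihedral angle. These polytopes are therefore exactly the domains on which Hamilton's matrix Harnack inequality holds for the Neumann heat equation with the Euclidean constant. On them we obtain exact barycentric and covariance formulas by folding free Brownian paths, although the method of images is in general unavailable. More generally, the first $k$ cumulant identities hold on a convex polytope if and only if each dihedral angle is at most $\pi/k$ or is an integer submultiple of $\pi$.
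\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Consider the problem of minimizing a possibly non-convex function $f$ over the closure of a domain $\Omega\subset\R^d$. When $\Omega=\R^d$, Li, Li, Tadmor and Tr\'elat \cite{LLTT} approach it through a finite-horizon control problem. With a boundary, their criterion becomes
\[
J^\lambda(u)=\E\Big[f(X_T)+\frac{\lambda}{2T}\int_0^T|u_t|^2\dd t\Big],
\qquad
\dd X_t=u_t\dd t+\sqrt{2\beta}\dd B_t+\nn(X_t)\dd L_t,
\]
where $\nn$ is the inner normal and $L$ is the boundary local time. Let $P_\tau$ be the semigroup generated by the Neumann Laplacian of $\Omega$. The Hopf--Cole transform leads to the feedback
\begin{equation}\label{drift}
\mathbf u_\lambda^*=-\nabla\Phi_\lambda,
\qquad
\Phi_\lambda(t,\cdot)=-2\beta\log P_{\beta(T-t)}e^{-\alpha_\lambda f},
\qquad
\alpha_\lambda=\frac{T}{2\lambda\beta}.
\end{equation}
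We take \eqref{drift} as the definition of the optimal drift on any Lipschitz domain, and we call
\[
a_\lambda(t,x)=x+(T-t)\,\mathbf u_\lambda^*(t,x)
\]
its \emph{target point}. In the whole space, \cite[Propositions 2.9 and 2.10]{LLTT} identify the target point with the mean of the conditional terminal law $\eta_{\lambda,t,x}$ of the optimal process, and give
\begin{equation}\label{whole}
D_xa_\lambda=I_d-(T-t)D_x^2\Phi_\lambda=\frac{\Cov(\eta_{\lambda,t,x})}{2\beta(T-t)}\geq0 .
\end{equation}
The last section of \cite{LLTT} proposes the reflected problem and leaves open what should replace \eqref{whole}. We ask \emph{for which domains the target point still behaves like a barycenter}. A barycenter of admissible points in a convex set is admissible, and a covariance formula forces monotonicity. Each of these two properties turns out to determine the shape of $\Omega$, and they determine the same shapes.

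In terms of a positive solution $h$ of $\partial_\tau h=\Delta h$, the inequality in \eqref{whole} is Hamilton's matrix Harnack inequality \cite{Hamilton},
\begin{equation}\label{ham}
D^2\log h+\frac{I_d}{2\tau}\geq0 .
\end{equation}
Its trace is the Li--Yau inequality, which holds with Neumann conditions on convex domains \cite{LiYau}; see \cite{GoffiTralli,Zhang} for recent work in that setting. Pulemotov \cite{Pulemotov} extended estimates of Hamilton to manifolds with totally geodesic boundary by doubling. On polyhedra, Andrews, Clutterbuck and Hauer \cite{ACH} linked concavity properties to the regularity of Neumann problems, and Edelen and Li \cite{EdelenLi} recently proved $C^2$ elliptic regularity in non-obtuse polyhedral domains. The method of images gives \eqref{ham} on chambers of reflection groups, but it requires all dihedral angles to be submultiples of $\pi$ \cite{Keller}. We know of no earlier characterization of the domains on which \eqref{ham} holds.

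Call a convex polytope \emph{non-obtuse} if all its dihedral angles are at most $\pi/2$. Our results are the following.
\begin{enumerate}[label=(\roman*)]
\item Let $\Omega$ be any bounded Lipschitz domain. The target point is monotone for every objective if and only if $\Omega$ is a non-obtuse polytope. The same condition is necessary and sufficient for the target point to lie in $\Ob$ for every objective (Theorem \ref{main}).
\item On a non-obtuse polytope, the barycentric formula and \eqref{whole} hold exactly once $\eta_{\lambda,t,x}$ is replaced by an \emph{unfolded} terminal law on $\R^d$ (Corollary \ref{covariance}).
\item These are the first two of a sequence of cumulant identities. On a convex polytope the first $k$ of them hold if and only if $\pi/\omega\in\N\cup[k,\infty)$ for every dihedral angle $\omega$ (Theorem \ref{cumulants}).
\end{enumerate}
By a theorem of Coxeter \cite{Coxeter}, the non-obtuse polytopes are the orthogonal products of non-obtuse simplices. Boxes and probability simplices qualify. The regular hexagon, the regular octahedron and all bounded $C^1$ domains in dimension at least two do not.

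The main difficulty is the necessity in (i). The curvature of a convex boundary may be a singular measure, so no pointwise expansion of the heat kernel is available. We replace it by a linearization around a half-space at a suitably chosen scale.

A single mirror already shows why unfolding is needed. Throughout, we write
\[
G_\tau(z)=(4\pi\tau)^{-d/2}e^{-|z|^2/4\tau},\qquad \tau=\beta(T-t),\qquad \HH=\{x\in\R^d:\ x_d>0\}.
\]

\begin{proposition}[Half-space warm-up]\label{warmup}
Let $\Omega=\HH$, let $f$ be bounded and continuous, and let $Y$ have a density proportional to $G_\tau(x-y)e^{-\alpha_\lambda f(y',|y_d|)}$ on $\R^d$. Then $a_\lambda(t,x)=\E Y\in\overline\HH$ and $D_xa_\lambda(t,x)=\Cov(Y)/2\tau$. The target point is not the mean of the conditional terminal law.
\end{proposition}

\begin{proof}
The Neumann solution is the whole-space solution with evenly extended data, so the two formulas follow by differentiating the Gaussian. When $x_d>0$ and $y_d>0$, the density of $Y$ is larger at $(y',y_d)$ than at $(y',-y_d)$. Hence $\E Y_d>0$. The conditional terminal law is the law of $(Y',|Y_d|)$, and $\E|Y_d|>\E Y_d$.
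\end{proof}

Section \ref{exact_sec} proves the exact formulas on polytopes, and Section \ref{rigid_sec} proves the classification. Section \ref{opt_sec} draws consequences for optimization, and Section \ref{concl_sec} collects final comments.

\section{Reflected control and exact drift on polytopes}\label{exact_sec}

We first collect the facts about the Neumann semigroup that are used in the paper. We then bound derivatives near the edges of a polytope and deduce the exact formulas by a martingale argument.

\subsection{The Neumann semigroup and its blow-ups}

\begin{assumption}\label{ass}
We have $d\geq2$, and $\Omega\subset\R^d$ is bounded, open and connected, with Lipschitz boundary. The parameters $T,\beta,\lambda>0$ are fixed, and $\tau_0=\beta T$. An \emph{objective} is any $f\in C^\infty(\Ob)$.
\end{assumption}

The semigroup $P_\tau=P_\tau^\Omega$ is associated with the form $\int_\Omega|\nabla u|^2$ on $H^1(\Omega)$. Its kernel $p_\tau(x,y)$ is symmetric, positive and continuous on $(0,\infty)\times\Ob\times\Ob$ \cite{BassHsu}. For a nonzero finite positive measure $g$ on $\Ob$, set
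\[
a[g](\tau,x)=x+2\tau\nabla\log P_\tau g(x),\qquad x\in\Omega .
\]
Thus $a_\lambda(t,x)=a[e^{-\alpha_\lambda f}](\tau,x)$. If $g_n\to g$ weakly, interior parabolic estimates give $a[g_n]\to a[g]$ in $C^\infty_{\rm loc}$. Smooth positive functions are weakly dense among positive measures. Consequently, a closed pointwise condition on $a_\lambda$ or $D_xa_\lambda$ that holds for all objectives and all $t\in[0,T)$ also holds for $a[g]$, for all $g$ and all $\tau\in(0,\tau_0]$. We use this without further mention.

The next lemma is a standard stability property; compare \cite{BurdzyChen}. We say that bounded convex domains $\Omega_n$ \emph{exhaust} an open convex set $K$ if $\Omega_n\subset K$ and each compact subset of $K$ lies in $\Omega_n$ for large $n$.

\begin{lemma}\label{stab}
If $\Omega_n$ exhaust $K$ and $g\in L^2(K)$, then $P^{\Omega_n}_\tau g\to P^K_\tau g$ in $C^\infty_{\rm loc}((0,\infty)\times K)$. The kernels converge locally uniformly on $(0,\infty)\times K\times K$.
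\end{lemma}

\begin{proof}
Extend $P^{\Omega_n}_\tau g$ and its gradient by zero. By the energy identity, both are bounded in $L^2((0,S)\times K)$ for every $S$. Functions in $H^1(K)$ restrict to test functions on $\Omega_n$. Every weak limit is therefore a weak solution of the Neumann heat equation in $K$ with datum $g$, and this solution is unique. Interior estimates improve the convergence. The kernels are symmetric nonnegative solutions of mass one, so they are locally bounded and equicontinuous, and the first assertion identifies their limit.
\end{proof}

On a bounded convex domain, Li and Yau \cite{LiYau} proved that $\Delta\log P_\tau g\geq-d/2\tau$ and that
\begin{align}
p_s(x,z)&\leq p_\tau(x,z')\,(\tau/s)^{d/2}\,e^{|z-z'|^2/4(\tau-s)}\qquad(0<s<\tau),\label{harnack}\\
p_\tau(x,z)&\leq C_d\,|\Omega\cap B(x,\sqrt\tau)|^{-1}\,e^{-|x-z|^2/8\tau}.\label{gauss}
\end{align}
They assume a smooth boundary; Lemma \ref{stab} removes this assumption. It follows that, if $\Omega_n$ exhaust $\HH$, then
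\begin{equation}\label{bdryconv}
p^{\Omega_n}_\tau(x,z_n)\to2G_\tau(x-z)
\qquad\text{whenever } x\in\HH \text{ and } \Ob_n\ni z_n\to z\in\partial\HH .
\end{equation}
Indeed, choose $z'\in\HH$ with $|z'-z|<\delta$. Use \eqref{harnack} to compare $p^{\Omega_n}_\tau(x,z_n)$ with $p^{\Omega_n}_{\tau\pm\delta}(x,z')$, and let first $n\to\infty$ and then $\delta\to0$.

Dihedral angles will be detected by one explicit solution.

\begin{lemma}[Blow-up at an edge]\label{wedge}
Let $\Omega$ be convex. Suppose that its tangent cone at $y\in\partial\Omega$ is the wedge $K=\{0<\theta<\omega\}\times\R^{d-2}$, where $(r,\theta)$ are polar coordinates and $\omega<\pi$. Put $\mu=\pi/\omega$ and $\Omega_n=n(\Omega-y)$. There are a continuous function $g:\overline K\to[\frac12,2]$ and a constant $c>0$ such that
\[
P_1^{\Omega_n}g\longrightarrow h_K:=1+c\,r^\mu\cos(\mu\theta)\,e^{-|x|^2/8}\qquad\text{in }C^\infty_{\rm loc}(K).
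\]
\end{lemma}

\begin{proof}
The function $v(\tau,x)=(1+\tau)^{-\mu-d/2}r^\mu\cos(\mu\theta)e^{-|x|^2/4(1+\tau)}$ is a bounded, finite-energy solution of the Neumann heat equation in $K$. Take $g=1+c'v(0,\cdot)$ with $c'>0$ small, and apply Lemma \ref{stab} to $v(0,\cdot)$.
\end{proof}

\subsection{Bounded derivatives near the edges}

For an integer $k\geq1$, we say that a convex polyhedron satisfies $(A_k)$ if
\[
\pi/\omega\in\N\cup[k,\infty)\quad\text{for each of its dihedral angles }\omega .
\]
Condition $(A_1)$ always holds, and $(A_2)$ says that no dihedral angle is obtuse.

The case $k=1$ of the next lemma is covered by the gradient bounds for convex domains \cite{Mazya}. For $k=2$, the stronger $C^2$ regularity is due to Edelen and Li \cite{EdelenLi}, who also use a Bochner identity with a logarithmic cutoff. We include a proof because we need every $k$. Recall that if $Z$ is a finite union of compact faces of codimension at least two, then logarithmic cutoffs provide Lipschitz functions $\zeta_\delta$ with
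\begin{equation}\label{cutoff}
0\leq\zeta_\delta\leq1,\qquad \zeta_\delta=0\text{ near }Z,\qquad \zeta_\delta\to1\text{ off }Z,\qquad \int|\nabla\zeta_\delta|^2\to0 .
\end{equation}

\begin{lemma}\label{regularity}
Let $K\subset\R^N$ be an open convex polyhedral cone satisfying $(A_k)$. Let $v\in H^1(K\cap B_1)$ be harmonic, with the weak Neumann condition on $\partial K\cap B_1$. Then
\[
\max_{0\leq j\leq k}\ \sup_{K\cap B_{1/2}}|D^jv|\leq C\|v\|_{L^2(K\cap B_1)} .
\]
In particular, on a convex polytope satisfying $(A_k)$, each Neumann eigenfunction has bounded derivatives up to order $k$.
\end{lemma}

\begin{proof}
In this proof a \emph{solution} is a harmonic function of locally finite energy with the Neumann condition. By separation of variables, a solution in a ball centered at a vertex of a cone is a sum of homogeneous solutions of nonnegative degrees, orthogonal on each concentric ball \cite[Section 4]{ACH}.

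Write $K=K'\times\R^{N-q}$ and $x=(x',x'')$, where $K'\subset\R^q$ contains no line. We argue by induction on $q$. For $q\leq1$, use even reflection and interior estimates. Let $q\geq2$. At a point with $x'\neq0$, the tangent cone satisfies $(A_k)$ and has a smaller value of $q$. The induction hypothesis, a finite covering of $\overline{K'}\cap S^{q-1}$ and scaling give, for every solution $v$,
\begin{equation}\label{scaled}
|x'|^{j}\,|D^jv(x)|\leq C|x'|^{-N/2}\|v\|_{L^2(K\cap B(x,|x'|/2))},\qquad 0\leq j\leq k .
\end{equation}

\emph{Step 1: a homogeneous solution $Y$ of degree $\gamma\in[0,k)$ is a polynomial.}
We use induction on $\lfloor\gamma\rfloor$. By difference quotients, the components of $\nabla_{x''}Y$ are homogeneous solutions of degree $\gamma-1$. They vanish if $\gamma<1$, and otherwise they are polynomials by induction. Put $j=\lceil\gamma\rceil\leq k$ and $\kappa=\gamma-j\in(-1,0]$. Then $S=D^jY$ does not depend on $x''$. Its Cartesian components are harmonic and homogeneous of degree $\kappa$.

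Suppose that $q=2$ and that $\gamma$ is not an integer. Then $\nabla_{x''}Y=0$, so $Y$ is a solution in a planar sector of some angle $\omega$. If $Y\neq0$, then $\gamma$ is a positive integer multiple of $\pi/\omega$, which is excluded by $(A_k)$ and $\gamma<k$.

In all other cases $b=-\kappa(\kappa+q-2)$ is nonnegative, and it vanishes only if $\kappa=0$. On the spherical polyhedron $\Lambda=K'\cap S^{q-1}$ we have $\Delta_\Lambda S=bS$, hence
\[
\tfrac12\Delta_\Lambda|S|^2=|\nabla_\Lambda S|^2+b|S|^2 .
\]
The function $|S|^2$ is bounded on $\Lambda$ by \eqref{scaled}. Its normal derivative vanishes on the open facets, because $Y$ extends evenly across them. Multiply by $\zeta_\delta^2$, where $Z$ is the union of the faces of $\Lambda$ of codimension at least two, and integrate by parts. Young's inequality gives
\[
\int_\Lambda\zeta_\delta^2\big(\tfrac12|\nabla_\Lambda S|^2+b|S|^2\big)\leq2\sup_\Lambda|S|^2\int_\Lambda|\nabla\zeta_\delta|^2\longrightarrow0 .
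\]
So either $S=0$, or $\kappa=0$ and $S$ is constant. In both cases $Y$ is a polynomial.

\emph{Step 2: the estimate.}
Normalize $\|v\|_{L^2(K\cap B_1)}=1$ and let $x\in K\cap B_{1/2}$. If $|x'|>1/4$, apply \eqref{scaled}. Otherwise expand $v$ in $K\cap B(x_0,1/2)$, where $x_0=(0,x'')$, and let $Q$ be the sum of the terms of degree less than $k$. By Step 1, $Q$ is a polynomial. By orthogonality, its coefficients are bounded and
\[
\|v-Q\|_{L^2(K\cap B(x_0,\rho))}\leq(2\rho)^{k+N/2},\qquad\rho\leq1/2 .
\]
Take $\rho=2|x'|$ and apply \eqref{scaled} to $v-Q$. This gives $|D^j(v-Q)(x)|\leq C|x'|^{k-j}$ and completes the induction.

Finally, if $\varphi$ is a Neumann eigenfunction with $-\Delta\varphi=\sigma^2\varphi$, apply the estimate to $e^{\sigma x_{d+1}}\varphi(x)$ in $\Omega\times\R$, near each point of $\Ob\times\{0\}$.
\end{proof}

\subsection{The unfolded terminal law and its cumulants}

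Let $\Omega$ be a convex polytope, and let $Z$ be the union of its faces of codimension at least two. Glue two copies of $\Ob\setminus Z$ along the open facets. The result is a flat, incomplete Riemannian manifold $\mathcal M$.

Let $W$ be a Brownian motion in $\R^d$ with generator $\Delta$, started at $x\in\Omega$. Near $x$, identify $\R^d$ with the first copy of $\Omega$, and continue this local isometry along $W$. The image of $W$ is a Brownian motion on $\mathcal M$, defined until it leaves every compact set. We call its projection $X$ on $\Ob$ the \emph{folded path}. Applied to a straight line, the same construction produces a billiard trajectory.

\begin{lemma}\label{fold}
The folded path is almost surely defined for all times, and it is a reflecting Brownian motion with semigroup $P_\tau$.
\end{lemma}

\begin{proof}
Brownian motion on $\mathcal M$ is associated with the Dirichlet integral on $H_0^1(\mathcal M)$. By \eqref{cutoff}, this space contains the even extension of every Lipschitz function on $\Ob$. Its even part is therefore $H^1(\Omega)$, and the semigroup acts on even functions as $P_\tau$. Since $P_\tau1=1$, the lifetime is infinite.
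\end{proof}

The \emph{unfolded terminal law} weights the free endpoint by the objective at the folded endpoint:
\begin{equation}\label{unfolded}
\widetilde\eta_{\lambda,t,x}(A)=\frac{\E\big[\mathbf 1_A(W_\tau)\,e^{-\alpha_\lambda f(X_\tau)}\big]}{\E\big[e^{-\alpha_\lambda f(X_\tau)}\big]},\qquad A\subset\R^d .
\end{equation}
With $X_\tau$ in place of $W_\tau$, this would be the conditional terminal law. In general $X_\tau$ depends on the whole path $W$, so the Gaussian computation of Proposition \ref{warmup} does not apply. We write $\cum_j$ for the $j$-th cumulant tensor; $\cum_1$ is the mean and $\cum_2$ is the covariance.

\begin{theorem}[Cumulant identities]\label{cumulants}
Let $\Omega$ be a convex polytope and let $k\geq1$. The identities
\begin{equation}\label{cumid}
\cum_j(\widetilde\eta_{\lambda,t,x})=\big(2\beta(T-t)\big)^{j-1}D_x^{j-1}a_\lambda(t,x),\qquad1\leq j\leq k,
\end{equation}
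hold on $[0,T)\times\Omega$ for every objective if and only if $\Omega$ satisfies $(A_k)$.
\end{theorem}

\begin{proof}
For $\xi\in\R^d$, expand $e^{\xi\cdot(W_s-x)-s|\xi|^2}=\sum_{j\geq0}E_s^j$, where $E_s^j$ is homogeneous of degree $j$ in $\xi$. Then $E^0=1$. For $j\geq1$, the process $E^j$ is a square-integrable martingale with $E^j_0=0$ and $\dd E^j=E^{j-1}\xi\cdot\dd W$. We claim that, for $g=e^{-\alpha_\lambda f}$, the identities \eqref{cumid} are equivalent to
\begin{equation}\label{hermite}
\E\big[g(X_\tau)E_\tau^j\big]=\frac{(2\tau)^j}{j!}\,\partial_\xi^jP_\tau g(x),\qquad0\leq j\leq k,\quad\xi\in\R^d .
\end{equation}
Indeed, after summing in $j$ and taking logarithms, \eqref{hermite} is equivalent to
\[
\log\int e^{\xi\cdot y}\,\widetilde\eta_{\lambda,t,x}(\dd y)
=\xi\cdot x+\tau|\xi|^2+\log\frac{P_\tau g(x+2\tau\xi)}{P_\tau g(x)}+O(|\xi|^{k+1}).
\]
The $\xi$-gradient of the explicit part on the right is $a[g](\tau,x+2\tau\xi)$. Comparing Taylor coefficients proves the claim.

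Assume $(A_k)$. Since $p_\tau$ is bounded, both sides of \eqref{hermite} are continuous linear functionals of $g\in L^2(\Omega)$. We may thus take for $g$ a finite combination of Neumann eigenfunctions. The even extension of $P_sg$ is then a smooth solution of the heat equation on $\mathcal M$. Pull $P_{\tau-s}g$ back to a neighborhood of $W_s$ by the current local isometry, and let $M_s^i$ be its derivative $\partial_\xi^i$ at $W_s$. By It\^o's formula in these flat charts, $M^i$ is a local martingale and
\[
\dd\langle M^i,E^j\rangle_s=2M_s^{i+1}E_s^{j-1}\dd s\qquad(j\geq1).
\]
By Lemma \ref{regularity}, $M^i$ is bounded for $i\leq k$, so it is a martingale. Hence $m_{i,j}(s)=\E[M_s^iE_s^j]$ satisfies
\[
m_{i,0}(s)=\partial_\xi^iP_\tau g(x),\qquad m_{i,j}(s)=2\int_0^sm_{i+1,j-1}(\sigma)\dd\sigma\quad(j\geq1),
\]
whenever $i+j\leq k$. Iterating, and using $M_\tau^0=g(X_\tau)$, we obtain \eqref{hermite}.

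Conversely, \eqref{hermite} gives $|D^kP_\tau g|\leq C_{d,k}\,\tau^{-k/2}\|g\|_\infty$ for $\tau\leq\tau_0$. This bound extends to continuous positive $g$, and it is invariant under parabolic scaling. Apply Lemma \ref{wedge} at a relative interior point of a face of codimension two. We find that $D^kh_K$ is bounded. Hence $D^k(r^\mu\cos\mu\theta)$ is bounded near $r=0$, which forces $\mu\in\N$ or $\mu\geq k$.
\end{proof}

The martingale computation follows the pattern of the Bismut--Elworthy--Li formulas \cite{ElworthyLi}. The folded path never meets an edge, but the angles decide whether $M^k$ is a true martingale.

\begin{corollary}[Reflected barycentric and covariance formulas]\label{covariance}
On every convex polytope, $a_\lambda(t,x)$ is the mean of $\widetilde\eta_{\lambda,t,x}$. On every non-obtuse polytope,
\[
D_xa_\lambda(t,x)=I_d-(T-t)D_x^2\Phi_\lambda(t,x)=\frac{\Cov(\widetilde\eta_{\lambda,t,x})}{2\beta(T-t)}\geq0 .
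\]
\end{corollary}

\begin{proof}
Take $k=1$ and $k=2$ in Theorem \ref{cumulants}.
\end{proof}

For example, the regular simplex of dimension $d\geq3$ has dihedral angle $\arccos(1/d)\in(\pi/3,\pi/2)$. The covariance formula holds on it, and the identity for the third cumulant fails. All the identities hold together exactly when every dihedral angle is a submultiple of $\pi$, which is the range of the method of images.

\section{Near-terminal asymptotics and rigidity}\label{rigid_sec}

We return to a general Lipschitz domain and consider the two properties
\begin{align*}
\mathrm{(M)}\qquad&D_xa[g](\tau,x)\geq0\quad\text{for all }g,\ \tau\in(0,\tau_0],\ x\in\Omega,\\
\mathrm{(F)}\qquad&a[g](\tau,x)\in\Ob\quad\text{for all }g,\ \tau\in(0,\tau_0],\ x\in\Omega .
\end{align*}
By letting $\tau\to0$, that is $t\uparrow T$, we show that either property forces convexity, then flatness of the boundary near its regular points, and finally the angle condition.

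\subsection{Convexity}

Let $d_\Omega$ be the length distance in $\Omega$. We use Varadhan's formula for the Neumann kernel, as proved by Norris \cite{Norris}:
\begin{equation}\label{varadhan}
-4\tau\log p_\tau(x,y)\to d_\Omega(x,y)^2\quad\text{as }\tau\downarrow0,\text{ locally uniformly on }\Omega\times\Omega .
\end{equation}
Note also that a Lipschitz domain is the interior of its closure.

\begin{proposition}\label{convex}
Each of {\rm(M)} and {\rm(F)} implies that $\Omega$ is convex. In place of {\rm(M)}, it suffices to assume its trace $\operatorname{div}a[g]\geq0$.
\end{proposition}

\begin{proof}
The trace inequality for $g=\delta_y$ says that $-4\tau\log p_\tau(\cdot,y)-|\cdot-y|^2$ is superharmonic in $\Omega$. By \eqref{varadhan}, so is $d_\Omega(\cdot,y)^2-|\cdot-y|^2$. This function is nonnegative and vanishes at $y$, so it vanishes identically. Thus $d_\Omega$ is the Euclidean distance. It follows that $\Ob$, and hence $\Omega$, is convex.

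Assume (F). Suppose that the segments $[x,y_1]$ and $[x,y_2]$ lie in $\Omega$, and set
\[
g_\tau=\sum_{i=1,2}e^{|x-y_i|^2/4\tau}\delta_{y_i},\qquad\Psi_\tau(z)=\tfrac12|z|^2+2\tau\log P_\tau g_\tau(z).
\]
By \eqref{varadhan}, $\Psi_\tau$ converges uniformly near $x$ to $\Psi_0(z)=\frac12|x|^2+\max_iy_i\cdot(z-x)$. For $b\in[y_1,y_2]$, the function $\Psi_0(z)-b\cdot z+|z-x|^2$ has a strict minimum at $x$. So there are points $z_\tau\to x$ with
\[
a[g_\tau](\tau,z_\tau)=\nabla\Psi_\tau(z_\tau)=b-2(z_\tau-x)\to b .
\]
Therefore $[y_1,y_2]\subset\Ob$. The same holds for all small translates of the three points, so $[y_1,y_2]\subset\Omega$. Every polygonal path in $\Omega$ can now be shortened to a segment, and $\Omega$ is convex.
\end{proof}

\subsection{Flatness near regular boundary points}

Let $\Omega$ be bounded and convex, with outer normal $\nu$. For $y\in\partial\Omega$ and any half-space $H\supset\Omega$ with $y\in\partial H$, define the \emph{Gaussian deficit}
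\begin{equation}\label{deficit}
\DD_y(s)=1-2\int_\Omega G_s(z-y)\dd z=2\int_{H\setminus\Omega}G_s(z-y)\dd z\in(0,1).
\end{equation}
It is continuous in $(y,s)$. By the divergence theorem,
\begin{equation}\label{deficit'}
\DD_y'(s)=\frac1s\int_{\partial\Omega}G_s(z-y)\,(z-y)\cdot\nu\dd\mathcal H^{d-1}(z)\geq0 .
\end{equation}
A boundary point $y$ is \emph{regular} if it has a unique supporting half-space. In that case $\DD_y(0+)=0$.

The following lemma is the core of the argument. It says that a small deficit, at a scale where its growth is controlled, destroys both properties.

\begin{lemma}\label{onescale}
There is $\varepsilon_0=\varepsilon_0(d)>0$ with the following property. Let $\Omega$ be a bounded convex domain with $0\in\partial\Omega$, and suppose that
\begin{equation}\label{envelope}
\DD_0(1)\leq\varepsilon_0,\qquad\DD_0(s)\leq\DD_0(1)\max(s^{1/4},s)\quad\text{for all }s>0 .
\end{equation}
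Then the map $a[\delta_0](1,\cdot)$ is not monotone, and it takes values outside $\Ob$.
\end{lemma}

\begin{proof}
Otherwise there are domains $\Omega_n$ that satisfy the second condition in \eqref{envelope}, with $\varepsilon_n=\DD_0(1)\to0$, such that either all the maps are monotone or each takes its values in $\Ob_n$. After rotations, $\Omega_n\subset\HH$. If $x\in\HH\setminus\Omega_n$, convexity shows that half of the ball $B(x,x_d)$ lies in $\HH\setminus\Omega_n$. Since $\varepsilon_n\to0$, the domains $\Omega_n$ therefore exhaust $\HH$. Write $p^n$ for their kernels.

\emph{Step 1: linearization.}
Define $w_n$ by $p_1^n(x,0)=G_1(x)\,(2+\varepsilon_nw_n(x))$. Then
\[
a[\delta_0](1,\cdot)=2\nabla\log(2+\varepsilon_nw_n).
\]
In the first alternative $2+\varepsilon_nw_n$ is log-convex, so $w_n$ is convex. In the second, $\partial_dw_n\geq0$.

Let $m_n$ be the nonnegative measure $\varepsilon_n^{-1}(z\cdot\nu)\,\mathcal H^{d-1}|_{\partial\Omega_n}$. By \eqref{deficit'} and \eqref{envelope},
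\begin{equation}\label{mass}
\int_0^\tau\!\!\int G_s(z)\,m_n(\dd z)\frac{\dd s}{s}\leq\max(\tau^{1/4},\tau),\qquad\text{with equality at }\tau=1 .
\end{equation}
Restricting the integral to $s\in[r^2/2,r^2]$ and $|z|<r$ gives the first of the bounds
\begin{equation}\label{growth}
m_n(B_r)\leq Cr^d\max(r^{1/2},r^2),\qquad
\int s^{-d/2}e^{-c|z|^2/s}\,m_n(\dd z)\leq C_c\,s^{1/4}\quad(c>0,\ s\leq1).
\end{equation}
The second follows by summing over dyadic annuli. Along a subsequence, $m_n$ converges vaguely to a measure $m$ on $\partial\HH$ that satisfies \eqref{growth}. Dominated convergence in \eqref{mass} at $\tau=1$ shows that $m\neq0$.

For $x\in\Omega_n$, the function $s\mapsto2\int_{\Omega_n}p^n_{1-s}(x,z)G_s(z)\dd z$ tends to $2G_1(x)$ as $s\uparrow1$. It tends to $p_1^n(x,0)$ as $s\downarrow0$, because $\DD_0(0+)=0$. Computing its derivative by Green's formula, we obtain
\[
G_1(x)\,w_n(x)=\int_0^1\!\!\int p^n_{1-s}(x,z)\,G_s(z)\,m_n(\dd z)\frac{\dd s}{s}.
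\]
Fix $x\in\HH$. For large $n$ we have $B(x,x_d/2)\subset\Omega_n$. So \eqref{gauss} bounds $p^n_{1-s}(x,z)$ uniformly in $n$, $s\in(0,1)$ and $z\in\partial\Omega_n$. We may now pass to the limit, using \eqref{bdryconv} and \eqref{growth}. Since $G_{1-s}(x-z)G_s(z)=G_1(x)G_{s(1-s)}(z-sx)$, the result is
\begin{equation}\label{limit}
w_n(x)\to w(x):=2\int_0^1\!\!\int_{\partial\HH}G_{s(1-s)}(z-sx)\,m(\dd z)\frac{\dd s}{s}\in(0,\infty).
\end{equation}
The function $w$ is either convex on $\HH$ or nondecreasing in $x_d$.

\emph{Step 2: decay along rays.}
Let $e$ be a unit vector with $e_d>0$. For $z\in\partial\HH$ we have $|z-sRe|^2\geq c_e(|z|^2+s^2R^2)$ with $c_e>0$. By \eqref{growth} and dominated convergence,
\[
w(Re)\leq C_e\int_0^1s^{-3/4}(1-s)^{-d/2}\exp\Big(-\frac{c_e\,sR^2}{4(1-s)}\Big)\dd s\longrightarrow0\qquad\text{as }R\to\infty .
\]
As $w$ is positive, it cannot be nondecreasing in $x_d$. Hence it is convex, and in particular continuous. For $x\in\HH$ and $0<\ell<R$,
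\[
w\big((1-\ell/R)x+\ell e\big)\leq(1-\ell/R)\,w(x)+(\ell/R)\,w(Re).
\]
Letting $R\to\infty$ gives $w(x+\ell e)\leq w(x)$. By continuity this remains true when $e_d=0$. Therefore $w$ depends only on $x_d$.

\emph{Step 3: recovery of $m$.}
Identify $\partial\HH$ with $\R^{d-1}$, and denote its heat kernel by $\Gamma_\sigma$. Let $\chi\in C_c^\infty(\R^{d-1})$ have integral zero. Substitute $s=1/(1+\sigma)$ in \eqref{limit} and integrate against $\chi(x')$. For every $x_d>0$,
\[
0=\int_0^\infty\sigma^{-1/2}e^{-x_d^2/4\sigma}J(\sigma)\dd\sigma,
\qquad
J(\sigma)=(1+\sigma)^{d-1}\int(\Gamma_\sigma*\chi)\big((1+\sigma)z\big)\,m(\dd z).
\]
The integral converges absolutely, since $\int|\chi|\,w\dd x'<\infty$. By uniqueness of the Laplace transform in the variable $1/\sigma$, we get $J=0$ almost everywhere. By \eqref{growth}, $J$ is continuous on $[0,\infty)$, so $\int\chi\dd m=J(0)=0$. Thus $m$ is a multiple of Lebesgue measure on $\R^{d-1}$. But $m(B_r)=o(r^{d-1})$ as $r\to0$, by \eqref{growth}. Hence $m=0$, a contradiction.
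\end{proof}

Green's formula is also used in \cite{FrankLarson} to compare the Neumann kernel of a convex set with that of a half-space. To apply the lemma we must find a scale at which \eqref{envelope} holds. We select it in the manner of P\'olya peaks.

\begin{proposition}\label{flat}
Assume {\rm(M)} or {\rm(F)}. Then every regular point of $\partial\Omega$ has a neighborhood in $\partial\Omega$ that is contained in a hyperplane.
\end{proposition}

\begin{proof}
The domain is convex by Proposition \ref{convex}. Let $y_0$ be regular, and choose $s_0\leq\tau_0$ with $\DD_{y_0}(s_0)<\varepsilon_0$. The set $U=\{y\in\partial\Omega:\DD_y(s_0)<\varepsilon_0\}$ is open in $\partial\Omega$. We claim that
\begin{equation}\label{improved}
\DD_y(s)\leq s/s_0\qquad\text{for all }y\in U,\ s>0 .
\end{equation}
The points touched by a ball contained in $\Omega$ are dense in $\partial\Omega$, so by continuity we may assume that $y$ is such a point. Comparison with the ball gives $\DD_y(\sigma)=O(\sigma^{1/2})$.

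Suppose that \eqref{improved} fails at $s$. Let $s_1$ maximize $\DD_y(\sigma)/\sigma$ over $\sigma\geq s$. The maximum exceeds $1/s_0$ and $\DD_y<1$, so $s_1<s_0$. Let $s_2$ maximize $\DD_y(\sigma)/\sigma^{1/4}$ over $(0,s_1]$. It exists because this ratio tends to zero with $\sigma$. Then
\[
\DD_y(\sigma)\leq\DD_y(s_2)\Big(\frac{\sigma}{s_2}\Big)^{1/4}\quad(\sigma\leq s_1),
\qquad
\DD_y(\sigma)\leq\DD_y(s_1)\frac{\sigma}{s_1}\leq\DD_y(s_2)\frac{\sigma}{s_2}\quad(\sigma\geq s_1).
\]
Moreover, $\DD_y(s_2)\leq\DD_y(s_0)<\varepsilon_0$. So the domain $(\Omega-y)/\sqrt{s_2}$ satisfies \eqref{envelope}. By Lemma \ref{onescale}, $a[\delta_y](s_2,\cdot)$ violates both (M) and (F). This proves \eqref{improved}.

Now let $y,y'\in U$ and $r=|y-y'|>0$. Choose supporting half-spaces $H,H'$ at these points, with inner unit normals $\nn,\nn'$. The field $V(z)=r^{-1}(z-y)G_{r^2}(z-y)$ satisfies
\[
\int_HV=\pi^{-1/2}\nn,\qquad\int_{H'}V=c\,\nn'\quad\text{for some }c>0 .
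\]
Also $|V(z)|\leq C\min\{G_{2r^2}(z-y),G_{2r^2}(z-y')\}$. The symmetric difference of $H$ and $H'$ is contained in $(H\setminus\Omega)\cup(H'\setminus\Omega)$. Therefore \eqref{deficit} and \eqref{improved} give
\[
|\nn-\nn'|\leq2\,|\nn-\pi^{1/2}c\,\nn'|\leq C\big(\DD_y(2r^2)+\DD_{y'}(2r^2)\big)\leq C|y-y'|^2/s_0 .
\]
The normal is thus constant along rectifiable curves in $U$. Since $\partial\Omega$ is locally a Lipschitz graph, it is flat near $y_0$.
\end{proof}

\subsection{The classification}

At this stage $\Omega$ could still have infinitely many facets. The angle condition rules this out.

\begin{proposition}\label{polytope}
Assume {\rm(M)} or {\rm(F)}. Then $\Omega$ is a convex polytope, and the inner unit normals of any two distinct facets satisfy $\nn\cdot\nn'\leq0$.
\end{proposition}

\begin{proof}
We first show that no tangent cone of $\Omega$ is a wedge $K$ of angle $\omega\in(\pi/2,\pi)$. Otherwise, by Lemma \ref{wedge} and scaling, the map $a=x+2\nabla\log h_K$ would satisfy $Da\geq0$ or $a\in\overline K$. This holds in $K$, and by continuity on its two open sides. Let $e_\omega$ be the unit vector of the $(r,\theta)$-plane with $\theta=\omega$. As $r\to0$,
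\[
a(re_\omega)=\big(r-2c\mu r^{\mu-1}(1+o(1))\big)e_\omega,
\qquad
e_\omega\cdot Da(re_\omega)e_\omega=1-2c\mu(\mu-1)r^{\mu-2}(1+o(1)).
\]
Since $1<\mu<2$, the first expression is a negative multiple of $e_\omega$ for small $r$, and so lies outside $\overline K$. The second tends to $-\infty$. Both alternatives are impossible.

Call \emph{facet} a set $F=\Ob\cap\partial H$, where $H$ is the supporting half-space at a regular point. By Proposition \ref{flat}, $F$ has dimension $d-1$, and every regular point of $\partial\Omega$ in $F$ belongs to its relative interior. Let $\nn$ be the inner normal of $H$.

Let $y$ be a regular point of the relative boundary of $F$ in $\partial H$, and let $e\perp\nn$ be the inner unit normal of $F$ at $y$. The closed tangent cone of $\Omega$ at $y$ contains $\{z:\nn\cdot z=0,\ e\cdot z\geq0\}$ and is contained in $\{z:\nn\cdot z\geq0\}$. It is therefore a wedge having this half-hyperplane as one side. Its angle is not $\pi$, because $y$ is not in the relative interior of $F$. By the first paragraph the angle is at most $\pi/2$, which means that
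\[
e\cdot(z-y)\geq0\qquad\text{for all }z\in\Ob .
\]
A convex body is the intersection of its supporting half-spaces at regular points \cite[Theorem 18.8]{Rockafellar}. Applying this to $F$, we see that the orthogonal projection onto $\partial H$ maps $\Ob$ into $F$.

Let $F'$ be another facet, with inner normal $\nn'$, and choose $z\in F'\setminus\partial H$. Its projection is $z-\ell\nn$ for some $\ell>0$, and it lies in $\Ob$. Hence $-\ell\,\nn\cdot\nn'\geq0$. Distinct facet normals are thus at distance at least $\sqrt2$, so there are finitely many facets. The same theorem of \cite{Rockafellar}, applied to $\Ob$, shows that $\Omega$ is a polytope.
\end{proof}

\begin{theorem}[Classification]\label{main}
Under Assumption \ref{ass}, the following statements are equivalent.
\begin{enumerate}[label=\rm(\alph*)]
\item $\Omega$ is a convex polytope whose dihedral angles are at most $\pi/2$.
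\item For every objective and every $t\in[0,T)$, the map $a_\lambda(t,\cdot)$ is monotone on $\Omega$.
\item For every objective, $D_x^2\Phi_\lambda\leq(T-t)^{-1}I_d$ on $[0,T)\times\Omega$. That is, \eqref{ham} holds on $(0,\tau_0]\times\Omega$ for all $h=P_\tau g$ with $g>0$.
\item For every objective, $a_\lambda$ maps $[0,T)\times\Omega$ into $\Ob$.
\end{enumerate}
\end{theorem}

\begin{proof}
Corollary \ref{covariance} gives (a)$\Rightarrow$(b), and differentiation gives (b)$\Rightarrow$(c). Statements (c) and (d) are (M) and (F), so each implies (a) by Proposition \ref{polytope}.

It remains to deduce (d) from (a)--(c). Write $\Omega=\bigcap_i\{\ell_i>0\}$, with one affine function $\ell_i$ for each facet and $\nabla\ell_i=\nn_i$. Fix $x\in\Omega$ and $i$, and put $\bar x=x-\ell_i(x)\nn_i$. For $j\neq i$, Proposition \ref{polytope} gives
\[
\ell_j(\bar x)=\ell_j(x)-\ell_i(x)\,\nn_i\cdot\nn_j>0 .
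\]
So $\bar x$ lies in the $i$-th open facet. The map $a_\lambda(t,\cdot)$ is smooth up to this point, and the Neumann condition says that $\ell_i(a_\lambda(t,\bar x))=0$. By monotonicity,
\[
\ell_i\big(a_\lambda(t,x)\big)=\nn_i\cdot\big(a_\lambda(t,x)-a_\lambda(t,\bar x)\big)\geq0 .
\]
As $i$ is arbitrary, $a_\lambda(t,x)\in\Ob$.
\end{proof}

\begin{remark}[Trace and matrix inequalities]
By Proposition \ref{convex} and the Li--Yau inequality, the trace bound $\Delta\Phi_\lambda\leq d/(T-t)$ holds for all objectives exactly when $\Omega$ is convex. In the whole space, the trace and matrix bounds come from the single identity \eqref{whole}. Under reflection they hold on very different classes of domains.
\end{remark}

\section{Optimization meaning and gradient-free evaluation}\label{opt_sec}

On a convex domain, the failures described by Theorem \ref{main} do not require complicated objectives. They occur at low temperature even for $f(x)=|x-x^*|^2$.

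\begin{corollary}[Failure at low temperature]\label{lowtemp}
Let $\Omega$ be a bounded convex domain that is not a non-obtuse polytope. There are $t\in[0,T)$ and a nonempty open set $U\subset\Omega$ such that, for every objective with a unique global minimizer $x^*\in U$, the map $a_\lambda(t,\cdot)$ fails to be monotone for all small $\lambda$. With possibly different $t$ and $U$, the same statement holds for the inclusion $a_\lambda(t,\Omega)\subset\Ob$.
\end{corollary}

\begin{proof}
The point $a[g](\tau,x)$ is an average of the points $a[\delta_y](\tau,x)$. Monotonicity of $a[g](\tau,\cdot)$ is log-convexity of $e^{|x|^2/4\tau}P_\tau g$, which is preserved by mixtures. By Theorem \ref{main}, each of (M) and (F) therefore fails for some $g=\delta_y$ with $y\in\Omega$, at some $(\tau,x)$. Failure at $(\tau,x)$ is a weakly open condition on $g$. It persists for $\delta_{x^*}$ when $x^*$ is near $y$, and then for the normalized Gibbs measures $e^{-\alpha_\lambda f}\dd y$, which converge to $\delta_{x^*}$ as $\lambda\downarrow0$.
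\end{proof}

Corollary \ref{covariance} also gives the reflected form of the gradient-free estimator of \cite[Section 4]{LLTT}. On a convex polytope, draw independent free paths $W^1,\dots,W^N$ from $x$, fold them into $X^1,\dots,X^N$, and set
\[
a_{\lambda,N}(t,x)=\frac{\sum_{i=1}^NW_\tau^i\,e^{-\alpha_\lambda f(X_\tau^i)}}{\sum_{i=1}^Ne^{-\alpha_\lambda f(X_\tau^i)}} .
\]
The objective is evaluated only at admissible points. By the law of large numbers, $a_{\lambda,N}\to a_\lambda$ almost surely. Averaging the folded endpoints instead gives the wrong limit, already in Proposition \ref{warmup}. We do not analyze the error made by simulating the folded paths in discrete time.

Finally, an explicit drift step of length $h\leq T-t$ leads from $x$ to a convex combination of $x$ and $a_\lambda(t,x)$. By Theorem \ref{main}, all such steps with the exact drift stay in $\Ob$, for all objectives, precisely when $\Omega$ is a non-obtuse polytope.

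\section{Conclusion and further comments}\label{concl_sec}

The covariance factorization of \cite{LLTT} has an exact reflected counterpart on non-obtuse polytopes, carried by the unfolded law \eqref{unfolded}. On every other bounded Lipschitz domain, $D_xa_\lambda$ has a negative eigenvalue for some objective, so no choice of probability law can represent it as a covariance.

\medskip
\paragraph{\bf Reflected diffusion models.}
The map $a[g](\tau,\cdot)$ is the Tweedie denoiser formed from the score of reflected Brownian noise, the noise used in \cite{LouErmon}. Theorem \ref{main} thus identifies the domains on which this denoiser respects the constraint for every data distribution. They include the cube and the probability simplex.

\medskip
\paragraph{\bf Other settings.}
We have treated bounded Euclidean domains with normal reflection. The arguments of Section \ref{rigid_sec} use only short times, which suggests analogous restrictions for unbounded domains and for manifolds with boundary. These extensions, and the case of oblique reflection, are not proved here.

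\end{document}
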